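# Almost-Linear ReLU Architectures for Piecewise-Linear Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many parameters a Rectified Linear Unit (ReLU) network needs in order to represent exactly a Continuous, Piecewise-Linear (CPWL) function with $q$ convex pieces on $\mathbb R^d$. The best general bound has been quadratic in $q$, with a linear bound known only for $d\le 2$. We show that the correct exponent is one in every dimension. A single layered architecture with $d^{O(1)}\,q\,2^{O(\sqrt{\log q})}$ parameters represents all such functions, while $q(d+1)$ parameters are necessary. We also show that this economy requires depth: for $d\ge 8$, networks with $L$ layers need $\Omega(q^{4/3}/(L\log q))$ parameters, even to approximate these functions to constant accuracy. Hence the known bounded-depth, linear-size representation in the plane does not extend to high dimensions.

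## 1 Introduction

ReLU networks compute exactly the CPWL functions [1]. A natural measure of the complexity of such a function is its number $q$ of convex pieces, and a natural measure for a network is its number of weights and biases. The affine functions on the pieces have only $q(d+1)$ coefficients. Once $d\ge3$, however, the pieces can share $\Theta(q^2)$ facets, and existing general constructions have at least quadratic size.

In this paper we show that the quadratic cost is avoidable. The construction rests on three observations:

- First, $f(x)$ can be recovered by a continuous binary search from a few tests of whether a point lies above or below the graph of $f$.
- Second, each test needs only a few rows and columns of a $q\times q$ table of separating hyperplanes. These hyperplanes can be chosen to have short *names*, so one weight can store an entire row.
- Third, a whole row of named hyperplanes can be evaluated at almost linear cost, using convolutions with a table placed on a paraboloid.

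**Related work:** Size bounds for exact representation were given by He et al. [14] and Hertrich et al. [15]. The closest results to ours are the following two. Chen, Garudadri and Rao [9] use max–min forms to obtain $O(q^2)$ neurons in any dimension. Zanotti [21] obtains $O(q)$ parameters and two hidden layers for $d=2$, even for nonconvex connected pieces. Brandenburg, Grillo and Hertrich [7] give depth–width trade-offs through convex decompositions. Brunck et al. [8] recently showed that two hidden layers always suffice when size is unrestricted. Depth is known to save parameters when memorizing finitely many points [20], whereas we require equality on all of $\mathbb R^d$.

We use several existing ideas. Comparisons among the affine components determine a CPWL function [19], a fact we use in the lifted form of [22]. Repeating components allows one architecture to serve all functions below a given complexity, as in Ferlez and Shoukry [12]. We also use bit extraction [3], medians of shifted networks [16], and conformal decomposition [18]. Our treatment of scales is in the spirit of Frank and Tardos [13], and our elimination procedure resembles saddle-point search [11]. Embedding independent products in a convolution goes back at least to [10]. Our embedding is a variant of Behrend's construction [5], in a tangent-plane form similar to that of [6].

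## 2 Problem Formulation

### 2.1 Piecewise-Linear Functions and ReLU Networks

We write $u_+=\max\{u,0\}$ and $[q]=\{1,\dots,q\}$, and $\mathbf 1[E]$ is the indicator of $E$. Logarithms are binary, and all implied constants are absolute.

**Definition 1 (Convex Pieces [9]).** The class $\mathcal F_{d,q}$ consists of the continuous $f:\mathbb R^d\to\mathbb R$ for which there are closed convex sets $P_1,\dots,P_q$ covering $\mathbb R^d$ and affine functions $\ell_j(x)=\langle\alpha_j,x\rangle+\beta_j$ with $f=\ell_j$ on $P_j$.

Pieces may overlap and the $\ell_j$ may repeat. In particular, functions with fewer than $q$ pieces are included.

A *ReLU network* with $L$ layers is a composition of $L$ affine maps, with $u\mapsto u_+$ applied coordinatewise between them. An *architecture* fixes the dimensions of these maps and the positions of the weights and biases that may be nonzero. Its *size* is the number of such positions, and its *depth* is $L$. Parameter values are arbitrary real numbers.

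### 2.2 Main Problem

**Problem 1.** Determine the growth in $q$ of the smallest size of an architecture that represents every $f\in\mathcal F_{d,q}$ exactly.

**Theorem 1.** Let $d\ge1$, $q\ge2$ and $\Lambda\in[q]$. There is an architecture of depth $\Lambda\,(2d\log q)^{O(1)}$ and size
$$d^{O(1)}\,\frac{q^2}{\Lambda}\,2^{O(\sqrt{\log q})}$$
that represents every $f\in\mathcal F_{d,q}$ on all of $\mathbb R^d$. For $\Lambda=q$, the size is $d^{O(1)}q^{1+o(1)}$.

**Theorem 2.**

(a) Some $f\in\mathcal F_{d,q}$ is not represented by any network with fewer than $q(d+1)$ nonzero parameters.

(b) Let $d\ge8$ and let $q$ be sufficiently large. For every $L$, there is a $[0,1]$-valued $f\in\mathcal F_{d,q}$, whose pieces have disjoint interiors, such that every network of depth at most $L$ with uniform error less than $1/4$ has $\Omega(q^{4/3}/(L\log q))$ nonzero parameters.

Thus the answer to Problem 1 is $q^{1+o(1)}$ for every fixed $d$, and indeed whenever $d=q^{o(1)}$.

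## 3 Framework

Until Section 6, fix $f\in\mathcal F_{d,q}$. Numerical constants may depend on $f$, but they enter only as parameter values. All wiring depends only on $(d,q,\Lambda)$.

We say *few* to mean $(2d\log q)^{O(1)}$. A computation is *light* if it has few layers and size $d^{O(1)}q\,2^{O(\sqrt{\log q})}$. It is *within budget* if it meets the bounds of Theorem 1.

Carrying a value through a layer costs $O(1)$, since $u=u_+-(-u)_+$. So a combination of few light computations is light, even if all intermediate values are kept. Likewise, few values can be carried alongside a computation that is within budget. We will nest such combinations only a constant number of times.

### 3.1 Sign Patterns and Scales

Put $\delta=d+2$, and define nonzero vectors in $\mathbb R^\delta$ by
$$a_0=(0,0,1),\qquad a_j=(\alpha_j,-1,\beta_j)\quad(j\in[q]).$$
Thus $\langle a_j,(x,t,1)\rangle=\ell_j(x)-t$ for $j\in[q]$.

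Call $p=(\xi,\tau,\eta)$ *regular* if $\eta>0$ and every $\langle a_j,p\rangle$ is nonzero. For such $p$, define
$$z(p)=\big(\mathbf 1[\langle a_j,p\rangle>0]\big)_{j\in[q]},\qquad \operatorname{side}(p)=\mathbf 1[f(\xi/\eta)>\tau/\eta].$$

**Proposition 1.** For regular $p$, the pattern $z(p)$ determines $\operatorname{side}(p)$.

*Proof.* The regular points $(x,t,1)$ with a given pattern form a convex set. The continuous function $f(x)-t$ does not vanish there, because $f(x)$ is always one of the $\ell_j(x)$. ∎

Fix $K\ge1$ with the following property: whenever some $a_j$ lies in the span of a subfamily of $a_0,\dots,a_q$, it is a combination of that subfamily with coefficients of $\ell_1$-norm at most $K$. Put $M=(K+1)^{q+1}$.

**Proposition 2 (Scales).** A light network maps each $p\in\mathbb R^\delta$ to numbers $\sigma_1,\dots,\sigma_\delta\ge0$ such that every nonzero $|\langle a_j,p\rangle|$ lies in $[\sigma_i/M,\sigma_i]$ for some $i$.

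*Proof.* Batcher's network [4] sorts $n$ numbers with $O(n\log^2n)$ min/max operations in depth $O(\log^2n)$. Use it to sort the $|\langle a_j,p\rangle|$ into $v_1\le\dots\le v_{q+1}$. Put $v_0=0$ and $e_m=(v_m-Kv_{m-1})_+$.

If $e_m>0$, then the vector in position $m$ is outside the span of its predecessors. Hence at most $\delta$ of the $e_m$ are nonzero. Since $e_m\le v_m\le Kv_{m-1}+e_m$, we have
$$\max_{m\le k}e_m\le v_k\le M\max_{m\le k}e_m.$$
Sort again and output the $\delta$ largest numbers $Me_m$, padding with zeros if necessary. ∎

### 3.2 Switching Circuits

It is convenient to allow branching first and remove it afterwards.

**Definition 2 (Switching Circuit).** A *circuit* is a layered computation made of affine gates and *switches* $(u,v)\mapsto v\,\mathbf 1[u>0]$. We call $u$ the *tested value*. The size of a circuit is its number of gates and wires.

Circuits can perform comparisons, Boolean operations and conditional exchanges at constant cost. They have no gate for multiplying two real signals.

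**Proposition 3 (Removing Switches).** Let $C$ be a circuit, let $\Omega$ be a finite union of polytopes of dimension at most $k$ in its input space, and let $\rho>0$ and $n\ge1$. There are shifts $v_1,\dots,v_n$ with $\|v_\nu\|_\infty<\rho$, and ReLU networks $N_1,\dots,N_n$, such that for each $w\in\Omega$,
$$N_\nu(w)=C(w+v_\nu)\quad\text{for all but at most }k\text{ indices }\nu.$$
Each $N_\nu$ has size and depth within constant factors of those of $C$, and its architecture depends only on the wiring of $C$.

*Proof.* Once the outcomes of all switches are fixed, every signal is affine in the input. So only finitely many affine functions occur as tested values. Let $\mathcal T$ be the set of nonconstant ones.

Draw the shifts independently and uniformly from the open cube of radius $\rho$. Fix $k+1$ distinct indices $\nu$ and functions $F_\nu\in\mathcal T$. The set $\{(F_\nu(w))_\nu:w\in\Omega\}$ is compact and null in $\mathbb R^{k+1}$. The shifts translate it by a random vector with a density, so almost surely the translate misses the origin.

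There are finitely many such choices. We may therefore fix the shifts and $\gamma>0$ so that, for every $w\in\Omega$, at most $k$ indices $\nu$ have $|F(w+v_\nu)|<\gamma$ for some $F\in\mathcal T$. Decrease $\gamma$ below every positive constant tested value, and let $B$ bound all signals on the shifted copies of $\Omega$.

The network $N_\nu$ adds $v_\nu$ to its input and then follows $C$, replacing each switch by
$$b=(u/\gamma)_+-(u/\gamma-1)_+,\qquad (v-B(1-b))_+-(-v-B(1-b))_+.$$
This is exact when $u\notin(0,\gamma)$ and $|v|\le B$. Induction over the layers proves the claim. ∎

We also need to run a network $N$ *at scale* $\sigma\ge0$. To do so, carry $\sigma$ through the layers and replace each bias $b$ by $b\sigma$. By positive homogeneity, the new network maps $(\sigma w,\sigma)$ to $\sigma N(w)$.

### 3.3 Structure of the Main Algorithm

Define
$$\varepsilon(x,s)=\min_{j\in[q]}|\ell_j(x)-s|,\qquad \Phi(x,s)=\varepsilon(x,s)\,\mathbf 1[f(x)>s].$$
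Sections 4 and 5 establish the following.

**Theorem 3.** A ReLU network within budget computes $\Phi$ on $\mathbb R^{d+1}$.

The value of $\Phi$ is uninformative near the graph of any $\ell_j$. We repair this by probing at several heights.

**Corollary 1.** Networks within budget compute functions $G^+,G^-\ge0$ such that, for either sign,
$$G^\pm(x,t)\ge\pm(f(x)-t),\qquad G^\pm(x,t)=0\ \text{ whenever }\pm(f(x)-t)\le0.$$

*Proof.* Choose $\theta=(\theta_0,\dots,\theta_\delta)\in(0,1/M)^{\delta+1}$ outside the finitely many proper subspaces
$$\{(\langle a_{j_0},p\rangle,\dots,\langle a_{j_\delta},p\rangle):p\in\mathbb R^\delta\}.$$
Let $\mu>0$ be its $\ell_\infty$-distance from their union. With $\sigma_i$ the scales of $p=(x,t,1)$, set
$$G^+(x,t)=\mu^{-1}\sum_{i=1}^\delta\sum_{\nu=0}^\delta\Phi(x,t+\theta_\nu\sigma_i).$$
If $f(x)\le t$, every term vanishes.

Otherwise, $\sigma_i/M\le f(x)-t\le\sigma_i$ for some $i$, so all heights $t+\theta_\nu\sigma_i$ lie below $f(x)$. One of them has $\varepsilon\ge\mu\sigma_i$. If not, each $\nu$ would have an index $j_\nu$ with $|\langle a_{j_\nu},p/\sigma_i\rangle-\theta_\nu|<\mu$, contradicting the definition of $\mu$. Hence $G^+\ge\sigma_i\ge f(x)-t$.

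For $G^-$, use the heights $t-\theta_\nu\sigma_i$ and the function $\varepsilon-\Phi=\varepsilon\,\mathbf 1[f(x)<s]$. ∎

> **Algorithm 1: Continuous binary search.**
>
> 1. Pad $\ell_1(x),\dots,\ell_q(x)$ by repetition to a length $n<2q$ that is a power of two. Sort the list into $c_1\le\dots\le c_n$.
> 2. While $n>1$, set $t=c_{n/2}$ and $g^\pm=G^\pm(x,t)$. Replace the list by
> $$c_i'=\max\{c_i,\,t-g^-\}+\min\{c_{n/2+i},\,t+g^+\}-t\qquad(1\le i\le n/2),$$
> and halve $n$.
> 3. Return $c_1$.

*Proof of Theorem 1.* The list remains sorted, since each new list is a sum of nondecreasing sequences. It also continues to contain $f(x)$:

- If $f(x)>t$, then $f(x)$ is in the upper half, $g^-=0$, and $t+g^+\ge f(x)$. The new entries are $\min\{c_{n/2+i},t+g^+\}$, and one of them is $f(x)$.
- The case $f(x)<t$ is symmetric.
- If $f(x)=t$, every new entry equals $t$.

Thus the output is $f(x)$ after $O(\log q)$ iterations.

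While $G^\pm$ is being evaluated, the network carries only $x$ and the earlier values $g^\pm$. Afterwards it recomputes the current list from these few values, which is a light computation. The whole network is therefore within budget. ∎

## 4 Multiplying by Stored Coefficients

Each weight of a circuit acts on just one signal. We need to serve many requests to multiply by stored weights, without knowing in advance which weights will be in demand.

**Proposition 4.** For $w_1,\dots,w_n\in\mathbb R$, a circuit of size $n2^{O(\sqrt{\log n})}$ and polylogarithmic depth maps any $n$ requests $(j_i,u_i)\in[n]\times\mathbb R$ to the products $w_{j_i}u_i$. Its wiring depends only on $n$.

*Proof.* We may assume that $n\ge2$ is a power of two.

*Step 1: Requests with a common index.* We build a *unit* that stores $m$ weights and multiplies up to $m$ signals by any one of them. Put $r=\lceil\sqrt{\log m}\rceil$. Label the weights, and separately the signals, by distinct points of $\{0,\dots,2^r-1\}^r$.

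Let $T$ be the fixed array on $\mathbb Z^{r+1}$ with $T(i,\|i\|^2)=w_i$. To multiply by $w_j$, form the array with $U(a,2\langle a,j\rangle)=u_a$. All other entries of both arrays are zero. We claim that
$$(U*T)\big(a+j,\ 2\langle a,j\rangle+\|j\|^2\big)=u_aw_j.\tag{1}$$
Indeed, a term $u_{a'}w_i$ contributes exactly when
$$a'+i=a+j,\qquad 2\langle a',j\rangle+\|i\|^2=2\langle a,j\rangle+\|j\|^2.$$
Substitution gives $\|i-j\|^2=0$, so $i=j$ and $a'=a$.

The arrays and their convolution fit in a fixed box of $2^{r^2+O(r)}=m2^{O(\sqrt{\log m})}$ points, with side lengths that are powers of two. The fast Fourier transform therefore computes the fixed linear map $U\mapsto U*T$ in size $m2^{O(\sqrt{\log m})}$ and depth $O(\log m)$. Complex numbers are stored as pairs of reals.

*Step 2: Isolating indices.* For each power of two $c\le n$, treat separately the indices requested more than $c/2$ and at most $c$ times. There are fewer than $2n/c$ of them. Choose $R=2\log(8n)$ independent random maps from $[n]$ to $32n/c$ buckets. By a Chernoff bound, with probability at least $2/3$ all buckets have at most $m=O(c+\log n)$ elements. We take $m\ge c$.

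Fix $S'\subseteq S\subseteq[n]$ with $|S|\le2n/c$ and $|S'|\ge|S|/2$. For one map, reveal the buckets of $S\setminus S'$ and then those of $S'$, one at a time. If no member of $S'$ is alone among $S$ in its bucket, then at least half of $S'$ lands in previously occupied buckets. Each member does so with conditional probability at most $1/16$. The event thus has probability at most $2^{|S'|}16^{-|S'|/2}=2^{-|S'|}$.

The probability that this happens in all $R$ maps for some nonempty $S$ and some $S'$ is at most
$$\sum_{k\ge1}(2n)^k2^{-Rk/2}=1/3.$$
We can therefore fix maps with small buckets such that more than half of every such $S$ is isolated by at least one map.

Give each bucket a unit storing its weights. In one round, serve all pending requests whose index is isolated among the pending indices. Each unit then sees at most one index and at most $c$ signals. After $\log n+1$ rounds, every request has been served. The units for all rounds, maps and values of $c$ have total size $n2^{O(\sqrt{\log n})}$.

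*Step 3: Routing.* Suppose we have $N$ key–value records and $N$ query keys. A circuit can return to each query the sum of the values whose keys are at most the query key. It sorts records and queries together, with records first among ties, takes parallel prefix sums, and sorts back. This has polylogarithmic depth and size $N\log^{O(1)}N$. For integer keys, a difference of two queries gives the sum at one key.

This operation gives each request its multiplicity, its rank among requests with the same index, its bucket and weight label, and the number of pending requests in that bucket. The index is isolated exactly when the last number equals the multiplicity. The rank supplies the signal label $a$.

The addresses in (1) are then computed by Boolean arithmetic on $O(\log n)$ bits. The same routing operation fills the arrays $U$ and retrieves the answers, and each request keeps its first answer. ∎

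## 5 Deciding Which Side of the Graph Contains a Point

### 5.1 Named Vectors

We now replace real points by representatives with short descriptions. For a matrix $A$, write $\Gamma_A=AA^{\mathsf T}$.

**Definition 3 (Named Vectors).**

(i) An *elementary vector* has the form
$$r(A,b)=\det(\Gamma_A)\,b-A^{\mathsf T}\operatorname{adj}(\Gamma_A)Ab,$$
where $A$ has at most $\delta$ rows taken from $a_0,\dots,a_q$, and $b=\pm a_j$. For empty $A$, this is $b$. If the rows are independent, it is a positive multiple of the projection of $b$ onto $\ker A$. We also count $0$ as elementary.

(ii) A *representative* is a vector $r_1+\lambda r_2+\dots+\lambda^{k-1}r_k$ with positive last coordinate, where $k\le\delta$ and the $r_i$ are elementary. Here $\lambda>0$ is fixed so small that the inner product of any such sum with any $a_j$ has the sign of the first nonzero $\langle a_j,r_i\rangle$. This is possible because there are finitely many elementary vectors.

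(iii) A *separator* has the form $B^{\mathsf T}\operatorname{adj}(\Gamma_B)\mathbf 1$, where $B$ has at most $\delta$ rows, each a representative or its negative, and $\mathbf 1$ is the all-ones vector.

The *name* of a vector lists the indices and signs in its definition. Every name has $O(\delta^3\log q)$ bits, and there are $2^{O(\delta^2\log q)}$ representatives. A malformed string names $0$.

**Corollary 2.** A light circuit can perform $O(q)$ operations of the following kind in parallel: multiply a real signal by a coordinate of a named vector, by an inner product of two named vectors, or by $\det\Gamma_A$ or an entry of $\operatorname{adj}\Gamma_A$, where $A$ is a list of at most $\delta$ of the $a_j$. The names and lists are inputs to the circuit.

*Proof.* Proposition 4 handles multiplication by coordinates of the $a_j$. Multiplication by a sum or product reduces to multiplication by its terms or factors.

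For determinants we use the following result [17]. There is a directed acyclic graph with $k^{O(1)}$ edges, labelled by $\pm1$ or by entries of a $k\times k$ matrix, whose sum of label products over source–sink paths is the determinant. Passing a signal through this graph multiplies it by the determinant, using only additions and multiplications by entries.

Definition 3 nests sums, products and determinants to constant depth, each with $d^{O(1)}$ arguments. Variable list lengths are handled by trying all lengths and selecting one. So $d^{O(1)}$ applications of Proposition 4 suffice. ∎

Taking the signal to be $1$ evaluates any of these quantities. In particular, a light circuit can find a basis of a marked subfamily of the $a_j$ by $\delta$ rounds of Gram determinant tests.

### 5.2 Finding a Certificate

Let $J\subseteq\{0,\dots,q\}$. We say that $r$ *conforms to $p$ on $J$* if $\langle a_j,r\rangle\langle a_j,p\rangle>0$ for all $j\in J$ with $\langle a_j,r\rangle\ne0$. We say that $r$ *vanishes on $J$* if $\langle a_j,r\rangle=0$ for all $j\in J$.

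**Definition 4 (Certificate).** A list of elementary vectors is a *certificate* for a regular point $p$ if, for every nonempty $U\subseteq\{0,\dots,q\}$, some member conforms to $p$ on $U$ and does not vanish on $U$.

Adding arbitrary elementary vectors to a certificate leaves it a certificate. This will allow us to tolerate the failures in Proposition 3.

We find a certificate one scale at a time. Let $\operatorname{clip}(p)$ be the vector $(\langle a_j,p\rangle)_{j=0}^q$ with each entry truncated to $[-3,3]$.

**Proposition 5.** There are $\rho>0$ and a light circuit `FindVectors` with the following property. For any $p\in\mathbb R^\delta$ and any input within $\ell_\infty$-distance $\rho$ of $\operatorname{clip}(p)$, the circuit outputs the names of $\delta$ elementary vectors. Whenever $1/M\le|\langle a_j,p\rangle|\le1$, one of these vectors $r$ has $\langle a_j,r\rangle\neq0$ and conforms to $p$ on $\{i:|\langle a_i,p\rangle|\le1\}$.

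*Proof.* Let $\kappa\ge1$ be the largest ratio of two nonzero numbers $|\langle a_j,r\rangle|$ with $r$ elementary. Choose $\rho$ so that $K\rho<1/(2M\delta\kappa)$.

Given the input $y$, put $J=\{j:|y_j|\le2\}$. This set contains every $j$ with $|\langle a_j,p\rangle|\le1$ and no truncated coordinate. If it is empty, output zeros. Otherwise, choose a basis $A$ of $(a_j)_{j\in J}$ and put $\tilde p=A^{\mathsf T}\Gamma_A^{-1}y_A$, where $y_A$ lists the corresponding inputs. By the choice of $K$,
$$|\langle a_j,\tilde p-p\rangle|\le K\rho\qquad(j\in J).\tag{2}$$

*Decomposition.* In this paragraph and the next two, conformity is on $J$. Let $Z(w)=\{j\in J:\langle a_j,w\rangle=0\}$. Suppose that $r$ vanishes on $Z(w)$ but not on $J$. A *move along $r$* replaces $w$ by $w-t_ir$, where $t_i=\langle a_i,w\rangle/\langle a_i,r\rangle$ has least absolute value over $i\in J\setminus Z(r)$. The new vector conforms to $w$. The rank of the family indexed by $Z(w)$ strictly increases, since $r$ is orthogonal to the old family but not to $a_i$.

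Given $w$ that does not vanish on $J$, we find a conforming elementary vector as follows. Fix $k\in J\setminus Z(w)$. While some $a_j$ with $j\in J$ is outside the span of the family indexed by $Z(w)\cup\{k\}$, choose a basis $A'$ of that family and move along $r(A',a_j)$. This leaves $\langle a_k,w\rangle$ unchanged and stops after at most $\delta$ moves. Now let $A''$ be a basis for the family indexed by $Z(w)$. For the appropriate sign, the inner products of $r(A'',\pm a_k)$ with $(a_j)_{j\in J}$ are a positive multiple of those of $w$.

Starting from $\tilde p$, repeatedly find such a vector for the current point and move the current point along it. Each step length is positive, and after at most $\delta$ steps the point vanishes on $J$. We obtain elementary vectors $r_k$ conforming to $\tilde p$ and numbers $t_k>0$ with
$$|\langle a_i,\tilde p\rangle|=\sum_k t_k|\langle a_i,r_k\rangle|\qquad(i\in J).\tag{3}$$
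Output their names, padded with zeros.

*Correctness.* Suppose that $1/M\le|\langle a_j,p\rangle|\le1$. By (2) and (3), some $k$ has $t_k|\langle a_j,r_k\rangle|\ge1/(2M\delta)$. For every $i\in J$ with $\langle a_i,r_k\rangle\ne0$, it follows that
$$|\langle a_i,\tilde p\rangle|\ge 1/(2M\delta\kappa)>K\rho.$$
By (2), $\langle a_i,p\rangle$ has the same sign as $\langle a_i,\tilde p\rangle$. So $r_k$ conforms to $p$ on $J$.

*Cost.* All decisions are invariant under positive rescaling of the current point, so division is unnecessary. The circuit starts from $A^{\mathsf T}\operatorname{adj}(\Gamma_A)y_A$ and performs a move as
$$w\leftarrow|\langle a_i,r\rangle|\,w-\operatorname{sgn}(\langle a_i,r\rangle)\,\langle a_i,w\rangle\,r.$$
It finds $i$ by a knockout tournament, comparing $|\langle a_i,w\rangle\langle a_j,r\rangle|$ with $|\langle a_j,w\rangle\langle a_i,r\rangle|$. Here $w$ is a vector of signals and $r$ is named. All products are therefore covered by Corollary 2, which is applied few times. ∎

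### 5.3 Using a Certificate

For a representative $(\xi,\tau,\eta)$, write $x=\xi/\eta$ and $t=\tau/\eta$. Let $\mathcal B_i$ be the set of representatives with $x\in P_i$ and $t<\ell_i(x)$. Let $\mathcal A_j$ be the set with $x\in P_j$ and $t>\ell_j(x)$.

**Proposition 6.** For all $i,j\in[q]$, there is a separator $h_{ij}$ such that $\langle h_{ij},\cdot\rangle$ is positive on $\mathcal B_i$ and negative on $\mathcal A_j$.

*Proof.* Assume that the two sets are not both empty. The convex sets $\{(x,t):x\in P_i,\ t<\ell_i(x)\}$ and $\{(x,t):x\in P_j,\ t>\ell_j(x)\}$ lie on opposite sides of the graph of $f$. Finite subsets of them can therefore be strictly separated by an affine function. After homogenizing and rescaling, we see that the system
$$\langle h,b\rangle\ge1\qquad(b\in\mathcal B_i\cup-\mathcal A_j)$$
is feasible.

By the Karush–Kuhn–Tucker conditions, its solution $h$ of least norm is a combination of active constraint vectors. Let the rows of $B$ be a basis chosen among these vectors. Then $h$ is in the row space of $B$ and $Bh=\mathbf 1$, so $h=B^{\mathsf T}\Gamma_B^{-1}\mathbf 1$. Multiply by $\det\Gamma_B>0$. ∎

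**Proposition 7.** There is a circuit `DecideSide` within budget that, for every regular $p$, computes $\operatorname{side}(p)$ from $z(p)$ and the names of any certificate for $p$ of length $\delta^2(\delta+1)$.

*Proof.* *Step 1: Building a representative.* Start with $U=\{0,\dots,q\}$. Choose the first vector $r$ of the certificate that conforms to $p$ on $U$ and does not vanish on $U$. This test needs only $z(p)$. Replace $U$ by $\{j\in U:\langle a_j,r\rangle=0\}$ and repeat.

The rank of $(a_j)_{j\in U}$ drops each time, so $U$ is empty after $k\le\delta$ steps. The representative $\hat p=\sum_{i\le k}\lambda^{i-1}r_i$ formed from the chosen vectors is regular and has $z(\hat p)=z(p)$. By Proposition 1, it is on the same side as $p$. This step is light, and we keep only the name of $\hat p$.

*Step 2: Elimination.* Start with $X=Y=[q]$. In each round in which both sets are nonempty, choose $i\in X$ and $j\in Y$ independently and uniformly, and simultaneously update
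$$X'=\{i'\in X:\langle h_{i'j},\hat p\rangle>0\},\qquad Y'=\{j'\in Y:\langle h_{ij'},\hat p\rangle\le0\}.$$
If $\operatorname{side}(\hat p)=1$, then $\hat p$ belongs to some $\mathcal B_{i'}$, and $i'$ is never deleted from $X$. If $\operatorname{side}(\hat p)=0$, then likewise $Y$ never becomes empty. So once one set is empty, the answer is $\mathbf 1[X\ne\emptyset]$.

Let $\pi$ be the fraction of pairs in $X\times Y$ with $\langle h_{ij},\hat p\rangle>0$. Since $X'$ depends only on $j$ and $Y'$ only on $i$,
$$\mathbb E\big[|X'||Y'|\big]=\pi(1-\pi)|X||Y|\le\tfrac14|X||Y|.$$
After $T$ rounds, both sets remain nonempty with probability at most $q^24^{-T}$.

A draw from $X$ can be made by taking the first index whose prefix count exceeds $\omega|X|$, for a uniform seed $\omega\in[0,1)$, and similarly for $Y$. By a union bound, for some $T=O(\delta^2\log q)$ one fixed sequence of seeds succeeds for every representative. We use these seeds as coefficients.

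Given the names in row $i$ and column $j$ of the table $(h_{ij})$, a round is light by Corollary 2. It remains to retrieve those names.

*Step 3: Storing the table.* Encode each row and each column as $\lceil q/\Lambda\rceil$ integers of $N=O(\Lambda\delta^3\log q)$ bits, where $N$ is a power of two. One linear layer maps the indicator vectors of $i$ and $j$ to the required integers, using $O(q^2/\Lambda)$ coefficients.

An $N$-bit integer can be split into its two halves in constant width and depth $O(N)$. To do so, test and subtract its leading bits one at a time, accumulating them in a second register. Splitting both halves recursively and in parallel extracts all the bits. The size and depth satisfy
$$S(N)=2S(N/2)+O(N),\qquad D(N)=D(N/2)+O(N),$$
so they are $O(N\log N)$ and $O(N)$, respectively.

We do not carry the $2q$ membership bits of $X$ and $Y$ separately through these layers. Instead, we pack them into $O(q/\Lambda)$ further integers and unpack those alongside the others. Only the few bits naming $\hat p$ are carried unchanged. Unpacking therefore has size $q\,(2d\log q)^{O(1)}$ and depth $O(N)$ in each round. There are few rounds, so the circuit is within budget. ∎

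### 5.4 Implementing $\Phi$

*Proof of Theorem 3.* Fix $c\in(0,1/2]$ with $c|\beta_j|\le1/2$ for all $j$. Compute $\varepsilon=\varepsilon(x,s)$ and $p=(x,s,1+c\varepsilon)$.

Suppose first that $\varepsilon>0$. Then $p$ is regular, it has the same pattern as $(x,s,1)$, and
$$|\langle a_j,p\rangle|\ge c\varepsilon\qquad(0\le j\le q).\tag{4}$$
Its pattern is available at scale $\varepsilon$, since $\varepsilon z_j(p)=\min\{\varepsilon,(\ell_j(x)-s)_+\}$.

*Producing the certificate.* The set $\operatorname{clip}(\mathbb R^\delta)$ is a finite union of polytopes of dimension at most $\delta$. Apply Proposition 3 to `FindVectors` on this set, with $\delta+1$ shifts and the $\rho$ of Proposition 5. On every point of the set, at least one of the resulting networks is exact.

Compute the scales $\sigma_i$ of $p$. For each $i$, run all $\delta+1$ networks at scale $\sigma_i$, on the numbers $\langle a_j,p\rangle$ truncated to $[-3\sigma_i,3\sigma_i]$. For $\sigma_i>0$, this input is $\sigma_i\operatorname{clip}(p/\sigma_i)$. Replace every output $o$ by $\min\{\varepsilon,(o/c)_+\}$. The result is a vector $\varepsilon w$, where $w\in[0,1]^H$ and $H$ is the number of bits in $\delta^2(\delta+1)$ names.

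We claim that the names whose entries in $w$ are exactly $0$ or $1$ already form a certificate. Given a nonempty $U$, choose $j\in U$ maximizing $|\langle a_j,p\rangle|$. Choose $i$ with $\sigma_i/M\le|\langle a_j,p\rangle|\le\sigma_i$. An exact run at this scale outputs $\sigma_i$ times a bit string. By (4), $\sigma_i\ge c\varepsilon$, so this string appears unchanged in $w$. By Proposition 5 applied to $p/\sigma_i$, it names a vector that conforms to $p$ on $U$ and does not vanish on $U$. This proves the claim.

*Reading the certificate.* Let $C$ round each input at $1/2$ and then run `DecideSide`. A shift of norm less than $1/2$ does not affect the rounding of exact bits. The other entries can only add arbitrary elementary vectors to the certificate. Hence $C$ returns $\operatorname{side}(p)$ on every such shift of $(z(p),w)$.

Apply Proposition 3 to $C$ on $\{0,1\}^q\times[0,1]^H$, with $\rho=1/2$ and $2H+1$ shifts. Run the resulting networks at scale $\varepsilon$ and take the median of their outputs. At least $H+1$ of them are exact, so the median is $\varepsilon\operatorname{side}(p)=\Phi(x,s)$.

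If $\varepsilon=0$, all inputs to these last networks vanish, and the output is $0=\Phi(x,s)$. The construction consists of light computations and few parallel networks within budget, so it is within budget. ∎

## 6 Lower Bounds

*Proof of Theorem 2(a).* Take $q$ distinct tangent planes of $\|x\|^2$. For each, choose $d+1$ affinely independent points at which it is the unique maximum. Perturbing the planes and taking their maximum realizes an open set of value vectors in $\mathbb R^{q(d+1)}$.

For an architecture of size $W<q(d+1)$, the attainable value vectors form a locally Lipschitz image of $\mathbb R^W$, which is null. There are only countably many architectures. ∎

Part (b) follows from the fact that $q$ convex pieces can encode far more than $q$ independent bits.

**Theorem 4.** For each $n$, there are points $x^\iota\in\mathbb R^8$, indexed by $\iota\in[n]^4$, with the following property. For every $T\subseteq[n]^4$, some CPWL function $f_T:\mathbb R^8\to[0,1]$, having $O(n^3)$ convex pieces with disjoint interiors, satisfies
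$$f_T(x^\iota)=\tfrac34\quad(\iota\in T),\qquad f_T(x^\iota)=\tfrac14\quad(\iota\notin T).$$

*Proof.* *Step 1: Construction.* On the plane, define
$$\omega_k(u,v)=v-(2k+1)u+k(k+1)\quad(0\le k\le n),\qquad \zeta_i=2(\omega_{i-1}+\omega_i)\quad(i\in[n]).$$
Let $o=16\min_k\omega_k$, $m=\min_i\zeta_i$ and $D=\{o\ge0\}$. Both $o$ and $m$ are concave. They are affine on each of the $2n$ vertical strips cut out by $u=1,\frac32,\dots,n$.

On $D$, all $\zeta_i$ are nonnegative. For $i<i'$, the identity
$$\omega_{i-1}+\omega_{i'}=\omega_i+\omega_{i'-1}+2(i'-i)$$
gives $\zeta_i+\zeta_{i'}\ge4$ on $D$. Hence at most one $\zeta_i$ is at most $1$ at any point of $D$.

For $x=(x_1,\dots,x_4)\in D^4$, put $m_c=m(x_c)$, $o_c=o(x_c)$ and
$$(y_1,y_2,y_3,y_4)=(1-m_1,\ m_2,\ 1-m_3,\ m_4).$$
The closed sets $N_\iota=\{x\in D^4:\zeta_{\iota_c}(x_c)\le1\text{ for all }c\}$ are disjoint. Let
$$g=\max\{\min(y_1,y_2),\ \min(y_3,y_4)\},$$
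except that on each $N_\iota$ with $\iota\in T$ we include the extra term $\min(y_1,y_3)$ in the maximum.

On the boundary of $N_\iota$ relative to $D^4$, some $m_c$ equals $1$. If $m_1=1$, the extra term is at most $0=\min(y_1,y_2)$. If $m_2=1$, it is at most $y_1=\min(y_1,y_2)$. The other two cases are symmetric, so $g$ is continuous. Define
$$f_T=\big(\min\{g,o_1,o_2,o_3,o_4\}\big)_+\ \text{ on }D^4,\qquad f_T=0\ \text{ elsewhere}.$$
This function is continuous and takes values in $[0,1]$. At $x^\iota=((\iota_c,\iota_c^2+\frac1{16}))_{c=1}^4$, all $m_c=1/4$ and all $o_c=1$. This gives the required values.

*Step 2: Describing the linear regions.* The complement of $D^4$ splits into $O(n)$ convex sets according to the first violated inequality. Inside $D^4$, we ignore the null set on which some $x_c$ lies on a strip boundary or two of $0,1,o_1,\dots,o_4,y_1,\dots,y_4$ coincide. At every remaining point, $f_T$ equals exactly one of $0$, the $o_c$ and the $y_c$.

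Fix $c$, a strip for $x_c$, and one function $t\in\{0,o_c,y_c\}$, using $t=0$ only when $c=1$. Then $t$ is affine on that strip. The points there with $f_T=t$ lie in the convex set
$$Q=\{x\in D^4:x_c\text{ is in the strip},\ 0\le t\le\min(1,o_1,\dots,o_4)\}.$$
If $t\ne y_c$, split $Q$ into two convex parts by the sign of $y_c-t$ and treat each separately. There are $O(n)$ choices of $(Q,t)$. On $Q$, the condition $f_T=t$ means $g<t$, $g>t$ or $g=t$, according as $t=0$, $o_c$ or $y_c$.

Put $\tau_1=\tau_3=1-t$ and $\tau_2=\tau_4=t$. Call coordinate $e$ *far* if $m_e>\tau_e$, which is a convex condition. Otherwise there is a unique $i$ with $\zeta_i(x_e)\le\tau_e$, and we call $e$ *near, with index $i$*.

If the set $O$ of far coordinates is nonempty, then $g>t$ is decided by
$$\Psi(O)=\mathbf 1\big[(1\notin O\text{ and }2\in O)\text{ or }(3\notin O\text{ and }4\in O)\big].$$
The extra term is irrelevant here: if it exceeds $t$, then $1$ and $3$ are near, so $2$ or $4$ is far. If $O$ is empty, then $g>t$ exactly when the four indices form a member of $T$. When $t=y_c$, we apply these rules at levels just above and below $t$. They show that $g=t$ exactly when changing $c$ from near to far changes the answer.

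Define the *type* of $x\in Q$ by recording, for each of the three coordinates $e\ne c$, either "far" or its index. Each type is a convex set, and the rules above determine from the type whether $f_T=t$. Call the type *active* if so. Only $O(n^2)$ types have a far entry. It remains to absorb the active types with three near entries.

*Step 3: Merging.* We claim that, if such a type exists, then there is $e\ne c$ for which every type with $e$ as its only far entry is active. With coordinates read modulo $4$, direct inspection gives
$$\Psi(\{e\})=\mathbf 1[e\text{ is even}],\qquad\Psi(\{e,e+1\})=\Psi(\{e\}).$$
There are three cases.

- If $t=y_c$, take $e=c+1$, since $\Psi(\{c,e\})\ne\Psi(\{e\})$.
- If $t\ne y_c$ and $c$ is far on $Q$, take $e=c+1$, since $\Psi(\{c,e\})=\Psi(\{c\})$.
- If $t\ne y_c$ and $c$ is near on $Q$, take $e\ne c$ even when $t=o_c$, and odd when $t=0$.

Now fix near indices in the two coordinates other than $c$ and $e$. Within this convex subset of $Q$, the union of all active types is obtained by imposing $\zeta_i(x_e)>\tau_e$ for each inactive index $i$. These inequalities are affine, so the union is convex.

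Each $(Q,t)$ therefore contributes $O(n^2)$ convex sets. Altogether we have $O(n^3)$ convex sets that partition $\mathbb R^8$ up to a null set. Discard those with empty interior and take closures. By continuity, these are the required pieces. ∎

*Proof of Theorem 2(b).* Apply Theorem 4 with $n=\Theta(q^{1/3})$, ignoring any additional input coordinates. Put $N=n^4$. Suppose that every $f_T$ is approximated with error less than $1/4$ by a network with at most $W\ge2$ nonzero parameters and at most $L$ layers. Thresholding at $1/2$ then realizes all $2^N$ labelings of the points $x^\iota$.

Restrict the networks to the eight relevant inputs and delete identically zero neurons. There remain $2^{O(W\log W)}$ possible architectures. By [2], each has VC dimension at most some $V=\Theta(WL\log W)$. If $N\ge V$, Sauer's lemma gives
$$2^N\le2^{O(W\log W)}(eN/V)^V.$$
In either case $N=O(WL\log W)$. Finally, either $W\ge q^2$ or $\log W=O(\log q)$, and the bound follows. ∎

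## 7 Discussion: The Role of Depth

For fixed $d\ge8$, Theorems 1 and 2 show that size $q^{1+o(1)}$ is attainable, but only at depth at least $q^{1/3-o(1)}$. Theorem 4 also has a statistical consequence. The class $\mathcal F_{8,q}$ has fat-shattering dimension $\Omega(q^{4/3})$ at a constant margin, although its affine components have only $9q$ coefficients.

Our construction places no bound on the magnitude or precision of the weights. We have not optimized the polynomial in $d$, so the improvement over the quadratic bound applies when $q$ exceeds a fixed power of $d$. We also do not determine whether the factor $2^{O(\sqrt{\log q})}$ can be removed, or the optimal exponent at polylogarithmic depth, which lies between $4/3$ and $2$ for fixed $d\ge8$.

## References

[1] R. Arora, A. Basu, P. Mianjy, A. Mukherjee. Understanding deep neural networks with rectified linear units. ICLR, 2018.

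[2] P. Bartlett, N. Harvey, C. Liaw, A. Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. JMLR, 2019.

[3] P. Bartlett, V. Maiorov, R. Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. Neural Computation, 1998.

[4] K. Batcher. Sorting networks and their applications. AFIPS Spring Joint Computer Conference, 1968.

[5] F. Behrend. On sets of integers which contain no three terms in arithmetical progression. PNAS, 1946.

[6] A. Beker. Improved bounds for skew corner-free sets. Preprint, 2024.

[7] M.-C. Brandenburg, M. Grillo, C. Hertrich. Decomposition polyhedra of piecewise linear functions. ICLR, 2025.

[8] F. Brunck, C. Hertrich, K. Ruess, J. Stade, A. Yehudayoff. Two ReLU layers is all you need. arXiv:2610.28587, 2026.

[9] K.-L. Chen, H. Garudadri, B. Rao. Improved bounds on neural complexity for representing piecewise linear functions. NeurIPS, 2022.

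[10] H. Cohn, R. Kleinberg, B. Szegedy, C. Umans. Group-theoretic algorithms for matrix multiplication. FOCS, 2005.

[11] J. Dallant, F. Haagensen, R. Jacob, L. Kozma, S. Wild. An optimal randomized algorithm for finding the saddlepoint. ESA, 2024.

[12] J. Ferlez, Y. Shoukry. AReN: Assured ReLU NN architecture for model predictive control of LTI systems. arXiv:1911.01608, 2019.

[13] A. Frank, É. Tardos. An application of simultaneous Diophantine approximation in combinatorial optimization. Combinatorica, 1987.

[14] J. He, L. Li, J. Xu, C. Zheng. ReLU deep neural networks and linear finite elements. Journal of Computational Mathematics, 2020.

[15] C. Hertrich, A. Basu, M. Di Summa, M. Skutella. Towards lower bounds on the depth of ReLU neural networks. SIAM Journal on Discrete Mathematics, 2023.

[16] J. Lu, Z. Shen, H. Yang, S. Zhang. Deep network approximation for smooth functions. SIAM Journal on Mathematical Analysis, 2021.

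[17] M. Mahajan, V. Vinay. Determinant: combinatorics, algorithms, and complexity. Chicago Journal of Theoretical Computer Science, 1997.

[18] R. T. Rockafellar. The elementary vectors of a subspace of $R^N$. In Combinatorial Mathematics and Its Applications, 1969.

[19] J. Tarela, M. Martínez. Region configurations for realizability of lattice piecewise-linear models. Mathematical and Computer Modelling, 1999.

[20] G. Vardi, G. Yehudai, O. Shamir. On the optimal memorization power of ReLU neural networks. ICLR, 2022.

[21] L. Zanotti. Linear-size neural network representation of piecewise affine functions in $\mathbb R^2$. arXiv:2503.13001, 2025.

[22] L. Zanotti. Bounds on the number of pieces in continuous piecewise affine functions. arXiv:2503.09525, 2025.
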